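# THE DETERMINISTIC MATRIX-VECTOR COMPLEXITY OF L1-REGULARIZED LEAST-SQUARES, UP TO LOGARITHMIC FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Inertial soft-thresholding methods for ℓ₁-regularized least-squares are fast once they have found the support of the solution. This paper determines the cost of not knowing the support. Suppose that the data vector and the columns of the matrix have norm at most one, that the regularization parameter is γ ≤ 1, and that a solution has s nonzero entries and is strictly complementary with margin δ. We give a deterministic algorithm that returns an exact solution after Õ(s + (γδ)^{−1/3}) products with the matrix and its transpose. The bound involves no eigenvalue or condition number, and the algorithm needs neither s nor δ. Only products are counted: arithmetic is exact, and auxiliary convex problems in Õ(s + (γδ)^{−1/3}) variables are solved exactly. For γ ≤ 1/4, δ ≤ γ/4 and sufficiently large dimensions, no deterministic algorithm improves on this count by more than logarithmic factors. The cube-root term is needed even when the solution has a single nonzero entry.

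**Index Terms**— LASSO, support identification, inertial methods, working sets, matrix-vector complexity, lower bounds.

## 1. INTRODUCTION

Given $A\in\mathbb R^{m\times n}$ with columns $a_j$, a vector $y\in\mathbb R^m$ and $\gamma>0$, consider Problem ℓ₁-LS:

$$\min_x\ F(x)\triangleq\tfrac12\|y-Ax\|^2+\gamma\|x\|_1. \tag{1}$$

In compressed sensing and deconvolution, $A^TA$ is typically singular, and the main expense is multiplication by $A$ or $A^T$. We call each such multiplication a *product*.

Johnstone and Moulin [1] added inertia to the iterative soft-thresholding algorithm (ISTA). Under strict complementarity and restrictions on the parameters, their method eventually identifies the support $E$ of a solution and becomes the heavy ball method on $E$. They then optimize its asymptotic rate using the eigenvalues of $A_E^TA_E$.

This describes the end of the computation. If $E$ were known, $|E|$ products would reveal $A_E$ and hence an exact solution. What remains is the question of total cost: how many products are needed when $E$ is unknown?

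### 1.1. Contributions in this Paper

All solutions $x^*$ of (1) have the same residual $\theta^*\triangleq y-Ax^*$. For $0<\delta\le\gamma$, let

$$E_\delta\triangleq\{j:|a_j^T\theta^*|>\gamma-\delta\}.$$

This set contains the support of every solution. Strict complementarity with margin $\delta$ means that $E_\delta=E$. For an integer $s\ge1$, we call an instance **$(s,\delta)$-separated** if

$$\|y\|\le1,\qquad \max_j\|a_j\|\le1,\qquad 0<\delta\le\gamma\le1,\qquad |E_\delta|\le s. \tag{2}$$

The first two conditions are a choice of units, and in these units the solution is zero when $\gamma>1$. In general units, $1/(\gamma\delta)$ below becomes $\|y\|^2\max_j\|a_j\|^2/(\gamma\delta)$. Condition (2) requires neither uniqueness nor strict complementarity.

An algorithm is given $y$, $\gamma$ and the dimensions, and accesses $A$ through products. All other computation is exact and is not counted. We prove the following for $(s,\delta)$-separated instances.

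- An inertial method, given an upper bound $L\ge1$ on $\|A\|^2$, finds an exact solution with $\tilde O\big(s+(L/(\gamma\delta))^{1/3}\big)$ products (Theorem 1).
- A version that keeps all of its earlier directions needs only
$$\tilde O\big(s+(\gamma\delta)^{-1/3}\big) \tag{3}$$
products, whatever the spectrum of $A^TA$ (Theorem 2). It can be run without knowing $s$ or $\delta$ (Corollary 1).
- If $\gamma\le1/4$, $\delta\le\gamma/4$ and the dimensions are large enough, (3) is optimal among deterministic algorithms up to logarithmic factors (Theorem 3).

### 1.2. Notation

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Subscripts $v_W$ and $A_W$ select the entries or columns indexed by $W$. The all-ones vector is $\mathbf 1$, the coordinate vectors are $e_j$, and $\Pi_C$ is the projection onto a closed convex set $C$. Soft-thresholding, $S_\nu(t)\triangleq\operatorname{sgn}(t)\max\{|t|-\nu,0\}$, acts entrywise on vectors. The symbol $\tilde O$ hides powers of the logarithms of $n$ and of its argument.

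## 2. PREVIOUS ALGORITHMS

### 2.1. Thresholding Methods

Hale, Yin and Zhang [2] bound the number of ISTA iterates with a spurious nonzero entry by a multiple of $\delta^{-2}$. Identification for inertial methods is studied in [1, 3, 4].

Another route uses the inequality

$$\tfrac12\|A(x-x^*)\|^2\le F(x)-F(x^*), \tag{4}$$

which shows that an objective error below $\delta^2/8$ reveals the support under strict complementarity. FISTA [5] therefore identifies it with $O(\|A\|\|x^*\|/\delta)$ products. OptISTA [6], which is exactly optimal for general composite problems, improves the constant. Even an objective error of order $N^{-3}$ after $N$ products would give only $\delta^{-2/3}$ by this route.

Logarithmic dependence on $\delta$ is available under strong convexity [7], and homotopy methods converge linearly under restricted eigenvalue conditions [8]. We make neither assumption.

### 2.2. Working Sets

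Active-set and working-set methods [9, 10] solve (1) on a small set of columns, which they revise repeatedly. Following the exact regularization path can take exponentially many steps [11]. Our algorithms also keep a working set, but they handle all remaining columns at once through a smooth penalty. The penalty pays for each enlargement of the set. This accounting resembles width reduction for maximum flow [12].

### 2.3. Matrix-Vector Complexity

Lower bounds for linear systems go back to Nemirovsky [13]; see [14] for randomized algorithms. For ℓ₁–ℓ₂ matrix games, the deterministic cost of accuracy $\epsilon$ is $\epsilon^{-2/3}$ up to logarithms. The lower bound is due to Kornowski and Shamir [15], and the upper bound to Karmarkar, O'Carroll and Sidford [16, 17].

That work is the closest to ours in technique. From [16] we borrow the idea that a direction of large curvature reveals a substantial part of the matrix. Those results concern approximate solutions, and their bounds diverge as $\epsilon\to0$. We know of no earlier matching bounds for exact solution of (1) in terms of sparsity and margin.

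### 2.4. The Dual Problem

We use the following standard facts [9]. Let

$$D(\theta)\triangleq\tfrac12\|\theta-y\|^2,\qquad P_W\triangleq\{\theta:|a_j^T\theta|\le\gamma\text{ for all }j\in W\},\qquad P\triangleq P_{\{1,\dots,n\}}.$$

A point $x$ solves (1) if and only if $A^T(y-Ax)\in\gamma\,\partial\|x\|_1$, and $\theta^*=\Pi_P(y)$. With $D^*\triangleq D(\theta^*)$, it follows that

$$\|\theta-\theta^*\|^2\le2\,(D(\theta)-D^*)\quad\text{for all }\theta\in P. \tag{5}$$

Likewise, projecting onto $P_W$ is an instance of Problem ℓ₁-LS with matrix $A_W$.

## 3. AN INERTIAL WORKING-SET ALGORITHM

### 3.1. The Outer Loop

Both of our algorithms use a number $L\ge1$ and an integer $K$. The analysis assumes

$$K\ge20s,\qquad K^3\ge\frac{5L}{\gamma\delta}. \tag{6}$$

The algorithms start at $\theta=0$ and keep $\theta$ in $P$. They run stages $i=0,1,\dots,\lceil5\log_2K\rceil$, in which

$$\eta\triangleq2^{-i}\gamma,\qquad u\triangleq\frac{(K^2-1)\eta^2}{2L}.$$

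Each stage works on a function $G=D+p$. The penalty $p$ changes during the run and has two properties.

**(P1)** It is convex and nonnegative, and its value at any fixed point of $P$ never increases during the run.

**(P2)** If $\theta\in P$ and at most $s$ indices satisfy $|a_j^T\theta|>\gamma-\eta$, then $p(\theta)\le5su$.

After the last stage comes the *final step*. It selects the $\min\{K,n\}$ indices with the largest $|a_j^T\theta|$, fetches their columns, and returns a solution of (1) restricted to those columns.

We say that the stages *contract* if every stage that starts with $G(\theta)-D^*\le4Ku$ ends with $G(\theta)-D^*\le Ku$.

**Lemma 1.** *Assume (2), (6), (P1) and (P2).*

*(a) For each stage there is a point $q\in P$ such that $G(q)-D^*\le Ku/2$ throughout the stage. Every $\theta\in P$ with $G(\theta)-D^*\le4Ku$ satisfies $\|\theta-q\|^2\le\frac{25}{2}Ku$.*

*(b) If the stages contract, the final step returns a solution of (1).*

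**Proof.** By (6), $K(K^2-1)\ge4L/(\gamma\delta)$. Hence

$$\frac{\eta^2}{2\gamma\delta}\le\frac{Ku}{4},\qquad 5su\le\frac{Ku}{4}. \tag{7}$$

(a) If $\eta\le\delta$, take $q=\theta^*$. Otherwise take $q=(1-\eta/\gamma)\theta^*$. In the second case $\|A^Tq\|_\infty\le\gamma-\eta$, and convexity gives

$$D(q)-D^*\le\frac\eta\gamma D(0)\le\frac{\eta}{2\gamma}\le\frac{\eta^2}{2\gamma\delta}.$$

In both cases $D(q)-D^*\le Ku/4$, and (P2) gives $p(q)\le Ku/4$. Applying (5) to $\theta$ and to $q$ gives

$$\|\theta-q\|\le\sqrt{8Ku}+\sqrt{Ku/2}=5\sqrt{Ku/2}.$$

(b) In the first stage $\eta=\gamma$, so $D(0)\le1/2\le\eta^2/(2\gamma\delta)$. By (7) and (P2), $G(0)-D^*\le Ku/2$. Halving $\eta$ divides $u$ by four and does not increase $G$ on $P$. By induction, every stage ends with $G(\theta)-D^*\le Ku$.

In the last stage $\eta\le\gamma K^{-5}$, so (5) gives

$$\|\theta-\theta^*\|^2\le2Ku\le K^3\eta^2\le\gamma^2K^{-7}.$$

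By (6) and $\gamma\le1$, we have $\delta\ge5\gamma K^{-3}$. Thus $\|\theta-\theta^*\|<\delta/2$. The set $\{j:|a_j^T\theta|>\gamma-\delta/2\}$ therefore contains the support of every solution and is contained in $E_\delta$. It has at most $s\le K$ elements, so the final step selects all of them. ∎

### 3.2. The Algorithm

Let $L\ge\max\{1,\|A\|^2\}$, $\alpha\triangleq1/K$ and $w\triangleq(K^2-1)/L$. For a working set $W$, put

$$p(\theta)\triangleq\frac w2\sum_{j\notin W}S_{\gamma-\eta}(a_j^T\theta)^2. \tag{8}$$

On $P$, each index contributes at most $w\eta^2/2=u$. An index $j\notin W$ contributes exactly $u$ when its constraint is tight. Since $W$ grows and $\eta$ decreases, (P1) and (P2) hold.

Algorithm 1 takes accelerated projected gradient steps of the type in [18]. If a step meets a constraint outside $W$, the algorithm stops there and adds that constraint to $W$.

---

**Algorithm 1** Inertial working-set algorithm

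**Require:** $(A,y,\gamma)$, $K$ and $L$.

1. Set $\theta=0$ and $W=\emptyset$.
2. **For** each stage, set $z=\theta$ and perform $21K$ passes of lines 3–7.
3. &emsp; $v=(\theta+\alpha z)/(1+\alpha)$.
4. &emsp; $z^+=\Pi_{P_W}\big[(1-\alpha)z+\alpha y-\alpha wA_{W^c}S_{\gamma-\eta}(A_{W^c}^Tv)\big]$.
5. &emsp; $\theta^+=(1-\alpha)\theta+\alpha z^+$.
6. &emsp; Take the largest $t\in[0,1]$ with $(1-t)\theta+t\theta^+\in P$. Set $(\theta,z)\leftarrow(1-t)(\theta,z)+t(\theta^+,z^+)$.
7. &emsp; If $t<1$, choose $j\notin W$ with $|a_j^T\theta|=\gamma$, add it to $W$ and fetch $a_j$.
8. **Return** the result of the final step.

---

**Theorem 1.** *Let the instance be $(s,\delta)$-separated, let $L\ge\max\{1,\|A\|^2\}$, and let $K$ satisfy (6). Then Algorithm 1 returns an exact solution of Problem ℓ₁-LS after $O(K\log K)$ products.*

**Proof.** Keep $A^T\theta$ and $A^Tz$ in memory and update them by linearity. A pass then uses one product in line 4, one for $A^Tz^+$, and at most one in line 7. This gives the count. Since $\theta^+\in P_W$, any constraint that forces $t<1$ lies outside $W$, so line 7 is well defined.

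We show that the stages contract. Fix a stage and take $q$ from Lemma 1. The function $G$ is 1-strongly convex with a $K^2$-Lipschitz gradient. In a given pass, let $\ell$ be its linearization at $v$, and put $c=(1-\alpha)z+\alpha v$. Then $\theta^+-v=\alpha(z^+-c)$, so

$$G(\theta^+)\le\ell(\theta^+)+\tfrac12\|z^+-c\|^2\le(1-\alpha)G(\theta)+\alpha\ell(z^+)+\tfrac12\|z^+-c\|^2.$$

Line 4 says that $z^+$ minimizes $\alpha\ell+\frac12\|\cdot-c\|^2$ over $P_W$, which contains $q$. Consequently,

$$\begin{aligned}
\alpha\ell(z^+)+\tfrac12\|z^+-c\|^2+\tfrac12\|z^+-q\|^2
&\le\alpha\ell(q)+\tfrac12\|q-c\|^2\\
&\le\alpha\big(\ell(q)+\tfrac12\|q-v\|^2\big)+\tfrac{1-\alpha}2\|q-z\|^2\\
&\le\alpha G(q)+\tfrac{1-\alpha}2\|q-z\|^2.
\end{aligned}$$

Define $\Psi(\theta,z)\triangleq G(\theta)-D^*+\frac12\|z-q\|^2$. It is jointly convex, and it is nonnegative when $\theta\in P$. Adding the two estimates and using Lemma 1(a) gives

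$$\Psi(\theta^+,z^+)\le(1-\alpha)\Psi(\theta,z)+u/2. \tag{9}$$

If $t=1$, the new value is at most $\max\{\Psi,Ku\}-u/2$. If $t<1$, convexity and (9) show that line 6 raises $\Psi$ by at most $u/2$. Line 7 then deletes a term equal to $u$ from (8). In both cases,

$$\Psi_{\rm new}\le\max\{\Psi,Ku\}-u/2.$$

A stage that starts with $G(\theta)-D^*\le4Ku$ has $\Psi\le11Ku$ by Lemma 1(a). After $21K$ passes, $G(\theta)-D^*\le\Psi\le Ku$. Lemma 1(b) completes the proof. ∎

## 4. REMOVING THE LARGEST EIGENVALUE

With unit columns, $\|A\|^2$ may be as large as $n$. To remove it from the bound, we let the penalty pay for directions of large curvature as well as for new constraints.

The second algorithm maintains a subspace $U\subseteq\mathbb R^m$ that contains $a_j$ for every $j\in W$. It stores an orthonormal basis of $U$ and the product of $A^T$ with each basis vector. Let $\Lambda\triangleq\ln(4n)$, set $L=\Lambda^2$, and define

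$$\varphi(t)\triangleq e^{\Lambda(t-\gamma)/\eta}+e^{\Lambda(-t-\gamma)/\eta},\qquad
\rho_j\triangleq\begin{cases}2-\|\Pi_Ua_j\|^2,&j\notin W,\\0,&j\in W,\end{cases}$$

$$p(\theta)\triangleq u\sum_{j=1}^n\rho_j\,\varphi(a_j^T\theta). \tag{10}$$

For $j\notin W$ we have $1\le\rho_j\le2$, and no weight increases when $U$ or $W$ grows. On $P$ both exponents are nonpositive, so halving $\eta$ does not increase $p$. This proves (P1).

We also have $\varphi(t)\le2$ for $|t|\le\gamma$, and $\varphi(t)\le1/(2n)$ for $|t|\le\gamma-\eta$. A point as in (P2) therefore has $p\le(4s+1)u\le5su$.

The stored products determine the weights, the set $U\cap P$ and the restriction of $G$ to $U$. Minimizing $G$ over $U\cap P$ thus needs no further products.

---

**Algorithm 2** Subspace working-set algorithm

**Require:** $(A,y,\gamma)$ and $K$.

1. Set $U=\{0\}$ and $W=\emptyset$.
2. **For** each stage, set $\theta=\arg\min_{U\cap P}G$ and perform $21K$ passes of lines 3–5.
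3. &emsp; Let $g=\Pi_{U^\perp}\nabla G(\theta)$, and enlarge $U$ to contain $g$.
4. &emsp; If $|a_j^T(\theta-tg)|=\gamma$ for some $j\notin W$ and $t\in[0,K^{-2}]$, take such a pair with the smallest $t$. Add $j$ to $W$ and enlarge $U$ to contain $a_j$.
5. &emsp; Update the weights and set $\theta=\arg\min_{U\cap P}G$.
6. **Return** the result of the final step.

---

**Theorem 2.** *Let the instance be $(s,\delta)$-separated, and let*

$$K\ge\max\left\{20s,\ \left(\frac{5\ln^2(4n)}{\gamma\delta}\right)^{1/3}\right\}.$$

*Then Algorithm 2 returns an exact solution of Problem ℓ₁-LS after $O(K\log K)$ products.*

**Proof.** Line 3 uses at most two products, as does line 4. This gives the count. By Lemma 1(b), it remains to show that the stages contract.

*Progress in one pass.* Let $\theta,U,W,\rho_j,G$ denote the values at the start of the pass, and mark the values at its end by a plus sign. Put $e=g/\|g\|$, or $e=0$ if $g=0$. For every $j$,

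$$\rho_j-\rho_j^+\ge(a_j^Te)^2. \tag{11}$$

Indeed, both sides vanish for $j\in W$. For an index added in line 4, the left side is at least one. For any other index, $\|\Pi_{U^+}a_j\|^2\ge\|\Pi_Ua_j\|^2+(a_j^Te)^2$.

Write $\theta_t=\theta-tg$, $h(t)=G(\theta_t)$ and $\Delta(t)=G(\theta_t)-G^+(\theta_t)$. By (11),

$$\Delta(t)\ge u\sum_j\varphi(a_j^T\theta_t)(a_j^Te)^2.$$

Since $u\varphi''=\frac12(K^2-1)\varphi$ and $\rho_j\le2$, we obtain

$$h'(0)=-\|g\|^2,\qquad h''(t)\le\|g\|^2\left(1+(K^2-1)\frac{\Delta(t)}u\right). \tag{12}$$

Call the pass a *learning pass* if $\Delta(t)\ge u$ for some $t\in[0,K^{-2}]$, and let $\tau$ be the first such time. Otherwise call it a *gradient pass*, and let $\tau=K^{-2}$.

If line 4 selects a pair $(j,t)$, then $\Delta(t)\ge u\rho_j\varphi(\gamma)\ge u$. The pass is then a learning pass and $\tau\le t$. Also, $a_j^Tg=0$ for $j\in W$. It follows that $\theta_\tau\in U^+\cap P$ in every case.

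By (12), $h''\le K^2\|g\|^2$ on $[0,\tau)$. Hence

$$G^+(\theta^+)\le h(\tau)-\Delta(\tau)\le G(\theta)-\frac\tau2\|g\|^2-\Delta(\tau).$$

A learning pass therefore lowers the minimum value by at least $u$, and a gradient pass lowers it by at least $\|g\|^2/(2K^2)$.

*A second estimate for gradient passes.* Let $\bar\theta$ be the first iterate of the stage, and take $q$ from Lemma 1. In a gradient pass, no constraint outside $W$ is tight at $\theta$. By convexity, $\theta$ also minimizes $G$ over $U\cap P_W$. This set contains $\Pi_Uq$, because $a_j\in U$ for $j\in W$. Thus $\langle\nabla G(\theta),\Pi_Uq-\theta\rangle\ge0$, and

$$G(q)\ge G(\theta)+\langle\nabla G(\theta),q-\Pi_Uq\rangle=G(\theta)+\langle g,q-\bar\theta\rangle. \tag{13}$$

The equality uses $\bar\theta\in U$ and $g\perp U$.

*Counting passes.* Suppose the stage starts with $G(\theta)-D^*\le4Ku$ and ends with $G(\theta)-D^*>Ku$. The total decrease is less than $3Ku$, so there are fewer than $3K$ learning passes.

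For the gradient passes we use Nemirovski's orthogonality argument (see [19]). Their directions $g_1,\dots,g_N$ are mutually orthogonal and satisfy $\sum_k\|g_k\|^2\le6K^3u$. By (13) and Lemma 1(a), each satisfies $\langle g_k,\bar\theta-q\rangle\ge Ku/2$. Summing gives

$$\frac{NKu}2\le\Big\|\sum_kg_k\Big\|\,\|\bar\theta-q\|\le\sqrt{6K^3u}\,\sqrt{\tfrac{25}2Ku}=\sqrt{75}\,K^2u.$$

Thus $N<18K$. The stage has fewer than $21K$ passes, which is a contradiction. ∎

## 5. A MATCHING LOWER BOUND

**Theorem 3.** *Let $0<\gamma\le1/4$ and $0<\delta\le\gamma/4$. Consider any deterministic algorithm that makes at most $N\ge1$ products. It may know $s$ and $\delta$.*

*(a) If $N^3\log_2^2(2N)\le2^{-22}/(\gamma\delta)$, the algorithm fails to find the support on some $(1,\delta)$-separated instance with $n=\lceil20N\log_2(2N)\rceil$.*

*(b) If $2N+2\le s$, the algorithm fails to find the solution on some $(s,\delta)$-separated instance with $n=s$.*

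*In both cases $m=n+N+1$, and the solution is unique and strictly complementary with margin $\delta$.*

Padding with zero rows and columns extends the theorem to larger dimensions. Exact solution therefore requires

$$\Omega\left(s+\frac{(\gamma\delta)^{-1/3}}{\log^{2/3}(1/(\gamma\delta))}\right)$$

products, which matches Theorem 2 up to logarithms.

The instances have the form

$$A=\begin{bmatrix}2\gamma\mathbf 1^T\\B\end{bmatrix},\qquad y=\begin{bmatrix}1\\0\end{bmatrix},\qquad Q\triangleq B^TB,$$

where $B$ has $n+N$ rows. The columns have norm at most one if every $Q_{ii}\le3/4$, and

$$A^T(y-Ax)=2\gamma\mathbf 1-4\gamma^2(\mathbf 1^Tx)\mathbf 1-Qx. \tag{14}$$

We need two lemmas. The first is a resisting-oracle reduction in the manner of [13].

**Lemma 2.** *A run with at most $N$ products by $B$ or $B^T$ can be simulated using at most $N$ products by $Q$. Every positive semidefinite $Q$ consistent with the answers has a factorization $Q=B^TB$ consistent with the simulated run.*

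**Proof.** Let $V$ be the span of the vectors submitted to $B$ so far. Maintain a linear map $B$ on $V$ with $\|Bv\|^2=v^TQv$, and a subspace $Z\perp BV$. Both subspaces start at $\{0\}$.

When the algorithm asks for $B^Tb$, write $b=Bv+b'$ with $v\in V$ and $b'\perp BV$. Answer $Qv$, which is already known, and add $b'$ to $Z$.

When it asks for $Bv$, obtain $Qv$. This determines the quadratic form of $Q$ on $V+\operatorname{span}\{v\}$. Extend $B$ to this space, preserving the form and keeping the range in $Z^\perp$. The extension exists because $\dim Z^\perp\ge n$.

At the end, extend $B$ to $\mathbb R^n$ in the same way, using any consistent $Q$. Then $B^TB=Q$ and $B^T$ vanishes on $Z$, so all answers were correct. ∎

The second lemma is an online version of the determinant-doubling argument used for barycentric spanners [20].

**Lemma 3.** *Suppose a subspace $V\subseteq\mathbb R^n$ grows from $\{0\}$ one dimension at a time. Without knowing its future, one can maintain a growing index set $J$ such that*

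$$\|v\|_\infty\le\|v_J\|\ \text{ for all }v\in V,\qquad |J|\le(\dim V)\log_2(2n).$$

**Proof.** Let the columns of $X$ be an orthonormal basis of $V$, and let $X^J$ consist of the rows indexed by $J$. Put $\Gamma=\det((X^J)^TX^J)$. Initially $\Gamma=1$, and always $\Gamma\le1$.

When $V$ grows to $V'$, choose $v\in V'$ at distance one from $V$ such that $v_J$ is orthogonal to the columns of $X^J$. This can be arranged by subtracting an element of $V$. The basis $[X,v]$ differs from an orthonormal basis by a unit triangular matrix, so it may be used to compute the new $\Gamma$.

Since $\|v\|\ge1$, some $j$ has $v_j^2\ge1/n$. If $j\in J$, the new determinant is $\Gamma\|v_J\|^2\ge\Gamma/n$. Otherwise add $j$ to $J$, and let $b^T$ be row $j$ of $[X,v]$. The new Gram matrix dominates $\operatorname{diag}((X^J)^TX^J,0)+bb^T$, where $J$ is the old set. The latter matrix has determinant $\Gamma v_j^2\ge\Gamma/n$.

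Next, while some index $i$ has

$$\ell_i\triangleq\max_{0\ne v\in V'}\frac{v_i^2}{\|v_J\|^2}>1,$$

add it to $J$. Such an index lies outside $J$, and adding it multiplies $\Gamma$ by $1+\ell_i>2$. When this stops, the norm inequality holds.

After $d$ dimensions there have been at most $d$ additions of the first kind. Since $\Gamma\le1$, there have been at most $d\log_2n$ of the second kind. ∎

**Proof of Theorem 3.** By Lemma 2, we may assume that the algorithm asks for $Qv_1,\dots,Qv_N$. In each part we construct two instances with identical answers and different solutions.

(a) Put $\sigma=16\gamma^2\delta/(\gamma-2\delta)$. Since $\sigma\le32\gamma\delta$ and $n\le21N\log_2(2N)$, the hypothesis gives

$$\sigma\le\frac1{256n^2N}. \tag{15}$$

*Answering the queries.* Let $\omega_0=\mathbf 1$. On receiving $v_t$, apply Lemma 3 to the growing spaces

$$V_t=\operatorname{span}\{v_1,\dots,v_t,\omega_0,\dots,\omega_{t-1}\},$$

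and call the resulting set $J_t$. For $v\in V_t$ we have $|\mathbf 1^Tv|\le n\|v_{J_t}\|$. Hence there is a vector $\zeta_t$ supported on $J_t$ such that $\|\zeta_t\|\le n$ and $\zeta_t^Tv=\mathbf 1^Tv$ on $V_t$. Set

$$\omega_t=\mathbf 1-\zeta_t,\qquad r_t=\omega_{t-1}-\omega_t.$$

Then $\omega_t\perp V_t$, so $\omega_0,\dots,\omega_N$ are mutually orthogonal. Their norms are at most $n$, since $\|\omega_t\|^2=\|\zeta_t\|^2-n$ for $t\ge1$. The vector $r_t$ is supported on $J_t$ and is orthogonal to $v_1,\dots,v_{t-1}$. Define

$$H=\frac1{64n^2}\sum_{t=1}^Nr_tr_t^T,\qquad Q^0=H+\sigma\mathbf 1\mathbf 1^T.$$

We answer query $t$ with $Q^0v_t$. This is possible because it involves only $r_1,\dots,r_t$.

For every $x$, we have $\sum_t(r_t^Tx)^2\le4\sum_t(\omega_t^Tx)^2\le4n^2\|x\|^2$. Thus $\|H\|\le1/16$. Let $V=\operatorname{span}\{v_1,\dots,v_N\}$. Since $\sum_tr_t=\mathbf 1-\omega_N$ and $\omega_N\perp V$,

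$$(\mathbf 1^Tv)^2\le64n^2N\,v^TQ^0v\quad\text{for all }v\in V. \tag{16}$$

*Two candidates remain.* Call $j$ a candidate if $j\notin J_N$ and $(\Pi_V)_{jj}\le1/5$. The trace of $\Pi_V$ is at most $N$, so at most $2N\log_2(2n)+5N$ indices are excluded. Our choice of $n$ gives $\log_2(2n)\le6.4\log_2(2N)$. Hence at most $17.8N\log_2(2N)\le n-2$ indices are excluded.

*Every candidate can be the support.* Fix a candidate $j$, so that $Q^0e_j=\sigma\mathbf 1$. Let $C$ be the positive semidefinite square root of $Q^0$, and put $Q^1=C\,\Pi_{CV}\,C$. Then $0\preceq Q^1\preceq Q^0$, and the two matrices agree on $V$. By (15) and (16),

$$Q^1_{jj}=\sup\{(e_j^TQ^0v)^2:v\in V,\ v^TQ^0v\le1\}\le64n^2N\sigma^2\le\sigma/4.$$

Let $\pi=(e_j-\Pi_Ve_j)/(1-(\Pi_V)_{jj})$. Then $\pi\perp V$, $\pi_j=1$ and $\|\pi\|^2\le5/4$. In particular, $|\pi_i|\le1/2$ for $i\ne j$. Define

$$d=(Q^0-Q^1)e_j-\frac\sigma2\pi,\qquad Q=Q^1+\frac{dd^T}{d_j}.$$

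Here $d\perp V$ and $d_j=\sigma/2-Q^1_{jj}\ge\sigma/4$. Thus $Q$ is positive semidefinite and agrees with every answer. Its $j$th column is $\sigma\mathbf 1-\sigma\pi/2$, so

$$Q_{jj}=\frac\sigma2,\qquad \frac{3\sigma}4\le Q_{ij}\le\frac{5\sigma}4\quad(i\ne j). \tag{17}$$

The Cauchy–Schwarz inequality for $Q^0-Q^1$ gives $d_i^2\le2\sigma Q^0_{ii}+\sigma^2/2$. Therefore

$$Q_{ii}\le9Q^0_{ii}+2\sigma\le\frac9{16}+11\sigma<\frac34,$$

and the columns of $A$ have norm at most one.

Finally, let $R=\gamma/(4\gamma^2+\sigma/2)$ and $x^*=Re_j$. The definition of $\sigma$ gives $R\sigma=4\delta$. By (14) and (17), entry $j$ of $A^T(y-Ax^*)$ equals $\gamma$, and every other entry lies in $[\gamma-3\delta,\gamma-\delta]$. Hence $x^*$ is a solution and $E_\delta=\{j\}$. The solution is unique because $a_j\ne0$. Two different candidates give the same run and different supports, which proves (a).

(b) Let $n=s$ and $b_1=\mathbf 1/\sqrt s$. After query $v_t$, choose a unit vector $b_{t+1}$ orthogonal to $b_1,\dots,b_t$ and $v_1,\dots,v_t$. At the end, choose a unit vector $b_{N+2}$ orthogonal to all earlier $b_i$ and all queries. These choices are possible because $s\ge2N+2$. Put

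$$Q=\frac12I+\frac1{16\sqrt s}\sum_{i=1}^{N+1}\big(b_ib_{i+1}^T+b_{i+1}b_i^T\big).$$

The answer $Qv_t$ involves only $b_1,\dots,b_{t+1}$. Since $\|2Q-I\|\le1/(4\sqrt s)$, the matrix $Q$ is positive definite, its diagonal entries are below $3/4$, and $\|(2Q)^{-1}\mathbf 1-\mathbf 1\|\le1/3$.

Thus $Q^{-1}\mathbf 1$ has positive entries. By (14), the unique solution is

$$x^*=\frac{\gamma\,Q^{-1}\mathbf 1}{1+4\gamma^2\,\mathbf 1^TQ^{-1}\mathbf 1}.$$

It has full support, so the margin condition holds trivially. On the span of the $b_i$, the matrix $Q$ is tridiagonal with nonzero off-diagonal entries. The corner entry of its inverse is therefore nonzero, and $b_{N+2}^Tx^*\ne0$. Replacing $b_{N+2}$ by its negative preserves all answers and reverses this component of the solution. ∎

### Remarks on Theorem 3

In part (a), $A_E^TA_E$ is a $1\times1$ matrix and has condition number one. So the conditioning of the support, which governs the asymptotic heavy ball rate, does not by itself control the cost of finding the support.

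The restriction to deterministic algorithms cannot be removed when computation is unlimited. This follows from a variant of the iterative Hessian sketch [21], with $s\le n$ and $\delta$ known. A suitably scaled Gaussian matrix $\Phi$ with $O(s\log(en/s))$ rows satisfies, with probability at least $0.99$,

$$\|Av\|^2\le\|\Phi Av\|^2\le\tfrac32\|Av\|^2\quad\text{for all $2s$-sparse }v.$$

This is the usual subspace embedding bound with a union bound over supports [22]. Compute $\Phi A$, start at $x^0=0$, and let $x^{k+1}$ minimize

$$F(x)+\tfrac12\|\Phi A(x-x^k)\|^2-\tfrac12\|A(x-x^k)\|^2$$

over $s$-sparse $x$. Two products determine this function. Comparing with $x^*$ and using (4) shows that each step at least halves the objective error. The residual is within $\delta/2$ of $\theta^*$ after $O(\log(2/\delta))$ steps, and fetching at most $s$ columns finishes the computation.

The total is $O(s\log(en/s)+\log(2/\delta))$ products. However, each step searches over all $\binom ns$ supports. Algorithms 1 and 2 solve only convex subproblems.

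## 6. PRACTICAL CONSIDERATIONS

The values of $s$ and $\delta$ enter the algorithms only through $K$, and one additional product checks the optimality conditions for the output. We can therefore try $K=20,40,80,\dots$ until the check succeeds. The bounds on the costs of these runs grow geometrically, so Theorem 2 gives the following.

**Corollary 1.** *There is a deterministic algorithm with no tuning parameters that exactly solves every instance with $\|y\|\le1$, $\max_j\|a_j\|\le1$ and $0<\gamma\le1$ using $O(K_*\log K_*)$ products, where*

$$K_*\triangleq2+\inf_{0<\delta\le\gamma}\left\{|E_\delta|+\left(\frac{\ln^2(4n)}{\gamma\delta}\right)^{1/3}\right\}.$$

A few columns with tiny or zero margin therefore cost little: they are counted in $|E_\delta|$.

The two algorithms differ in the work done between products. A pass of Algorithm 1 needs vector operations and one instance of Problem ℓ₁-LS with $O(K\log K)$ columns. A pass of Algorithm 2 minimizes a smooth, strongly convex function of $O(K\log K)$ variables under $2n$ linear inequalities.

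We have not optimized the constants, analyzed inexact subproblem solutions or run simulations. Since $n$ products reveal the whole matrix, the bounds are of interest when $n$ is much larger than $K\log K$. Whether a randomized polynomial-time algorithm can beat (3) for general $s$ is left open.
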